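\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\wt}[1]{\langle #1 \rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{An Elementary Consistency Proof for Score-based Causal Learning in Additive~Noise~Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The causal graph of an identifiable additive noise model can be estimated by maximizing a likelihood that is penalized by the number of edges. Nowzohour and B\"uhlmann showed that this estimator is consistent when the log-densities range over a ball in a weighted Sobolev space. Their argument depends on a theorem about the bracketing entropy of such balls. We give a short, self-contained proof under the same assumptions. After expanding the log-densities in Fourier series on unit cubes, we can bound all their sampling errors by a single random variable, and the theorem follows from Markov's inequality. No empirical process theory is used. The argument also bounds the probability of selecting a wrong graph and allows penalties that decay polynomially in the sample size.
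\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph at best up to Markov equivalence. More can be learned if each variable is a function of its direct causes plus independent noise. Outside exceptional cases, such as linear functions with Gaussian noise, the joint distribution then determines the graph itself \citep{Shi06, Hoy09, Pet11}. This raises the statistical question of whether the graph can be recovered consistently from a sample. \citet{Bue14} study it for additive functions and Gaussian noise, and \citet{Kpo14} for two variables.

Our subject is Theorem~1 of \citet{NB16}, which gives consistency of penalized maximum likelihood for any fixed number of variables and nonparametric noise densities. The difficulty is that the sampling error of the log-likelihood has to vanish faster than the penalty, uniformly over an infinite-dimensional class. The original proof, which is the only one we know of, has four lemmas. One of them is the bracketing entropy bound of \citet{NP07}, which is quoted without proof and rests in turn on entropy estimates for embeddings of weighted Besov spaces. The others convert it into a uniform law of large numbers and then into a comparison of scores.

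We need one lemma, and we prove it in full. In dimension $d$, the assumptions give the log-densities $s>d$ derivatives, so their local Fourier coefficients are all dominated by the same summable sequence. The triangle inequality therefore disposes of the supremum over the class, and only ordinary sample means remain. No brackets, nets or finite approximations of the class have to be constructed. The tools are H\"older's inequality, integration by parts, Fourier series with summable coefficients, the variance of a mean and Markov's inequality.

The ingredients have precedents. Bounding an empirical process through a fixed expansion of the test functions is the decomposition method of \citet{Klo20}. Closest to our lemma is the work of \citet{Rie22}, who combines a smooth cutoff, Fourier series and truncation to treat functions on $\mathbb{R}^d$ with bounded derivatives. In our setting the derivatives are only controlled in a weighted $L^r$-norm. On the other hand, we do not need a sharp rate, and so can omit the frequency cutoff and the approximation theorem used there. Splitting the sample space into bounded pieces is also a known device \citep{GZ86, vdV96}. The final distinction between classes that do and do not contain the true density is taken from \citet{NB16}.

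Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} contains the assumptions and the theorem, and Section~\ref{sec:conclusions} concludes. The complete proof is in Appendix~\ref{sec:proof}.

\section{The Method}
\label{sec:method}

The setting is that of \citet{NB16}. We observe independent copies $X^1, \ldots, X^n$ of a random vector $X=(X_1, \ldots, X_d)$ with Lebesgue density $p^0$, and we want to find its causal graph.

\subsection{Notation and Definitions}

All graphs are directed acyclic graphs (DAGs) on $\{1, \ldots, d\}$. We write $|D|$ for the number of edges of $D$ and $\pa_D(k)$ for the set of parents of $k$. A density $p$ is \emph{Markov} with respect to $D$ if $p(x) = \prod_k p(x_k \mid x_{\pa_D(k)})$. If this holds for $D$ but for none of its proper subgraphs, then $D$ is \emph{causally minimal} for $p$.

A \emph{model class} $\mathcal{M} = (\mathcal{F}, \mathcal{P}^\epsilon)$ consists of a set of continuous functions and a set of univariate densities. An \emph{additive noise model (ANM)} from $\mathcal{M}$ on the graph $D$ is a system
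\begin{align*}
  X_k = f_k(X_{\pa_D(k)}) + \epsilon_k, \qquad k = 1, \ldots, d,
\end{align*}
with $f_k \in \mathcal{F}$ and independent noise terms whose densities lie in $\mathcal{P}^\epsilon$. If some $f_k$ ignores some of its arguments (almost surely), the system is also an ANM on the graph without the corresponding edges. The density class induced by $D$ is
\begin{align*}
  \mathcal{P}_D = \left\{ \prod_{k=1}^d p_k \left( x_k - f_k(x_{\pa_D(k)}) \right) : f_k \in \mathcal{F}, \ p_k \in \mathcal{P}^\epsilon \right\},
\end{align*}
and its members are Markov with respect to $D$. The class $\mathcal{M}$ is \emph{identifiable} if the following holds for every density $p$ shared by the classes of two distinct DAGs: among the graphs on which an ANM from $\mathcal{M}$ generates $p$, exactly one is causally minimal for $p$.

Finally, we write $\wt{x} = (1+\|x\|^2)^{1/2}$ and $\ell_p = \mathbf{1}\{p>0\} \log p$, with $\ell_p=0$ where $p=0$. Derivatives $\partial^\alpha$ are weak derivatives, $\|\cdot\|_r$ is the norm of $L^r(\mathbb{R}^d)$, and $\KL(q \| p) = \int q \log (q/p)$ is the Kullback--Leibler divergence.

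\subsection{Penalized maximum likelihood estimation}

Let $D_1, \ldots, D_N$ be distinct candidate graphs, among them the true graph $D_0 = D_{i_0}$, and put $\mathcal{P}^i = \mathcal{P}_{D_i}$. Given a penalty $a_n>0$ per edge, the score of $D_i$ is
\begin{align}
  \label{eq:score}
  S_n^i = \sup_{p \in \mathcal{P}^i} \frac{1}{n} \sum_{j=1}^n \log p(X^j) - |D_i| \, a_n .
\end{align}
Whenever a maximum likelihood estimator in $\mathcal{P}^i$ exists, this is its penalized log-likelihood. The estimate $\hat{D}_n$ is a candidate with the largest score.

\section{Theoretical Results}
\label{sec:theory}

We use the six assumptions of \citet{NB16}, with their numbering.
\begin{enumerate}
  \renewcommand{\theenumi}{(A\arabic{enumi})}
  \renewcommand{\labelenumi}{\theenumi}

  \item \label{a:ident}
  Identifiability: The model class $\mathcal{M}$ is identifiable, and $p^0 \in \mathcal{P}_{D_0}$.

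  \item \label{a:min}
  Causal minimality: The graph $D_0$ is causally minimal for $p^0$.

  \item \label{a:smooth}
  Smoothness: There are integers $r \ge 1$, $s>d$ and constants $\beta<0$, $C>0$ such that, for every DAG $D$ and every $p \in \mathcal{P}_D$,
  \begin{align*}
    \sum_{|\alpha| \le s} \left\| \partial^\alpha \big( \wt{\cdot}^\beta \ell_p \big) \right\|_r < C .
  \end{align*}

  \item \label{a:moment}
  Moments: For every $D$ there is a $\gamma > s - d/r$ such that $\| p \, \wt{\cdot}^{\gamma-\beta} \|_r$ is finite for all $p \in \mathcal{P}_D$.\footnote{The parameters $r, s, \beta$ are those of \ref{a:smooth}. They are common to all graphs, as in the original proof, which pairs the moments of $p^0$ with the smoothness of each competing class.}

  \item \label{a:var}
  Variances: For every $D$ and $q \in \mathcal{P}_D$, we have $\sup_{p \in \mathcal{P}_D} \mathrm{var}_q (\log p) < \infty$.

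  \item \label{a:closed}
  Closedness: Every $\mathcal{P}_D$ is closed for the Kullback--Leibler divergence, so that $\inf_{p \in \mathcal{P}_D} \KL(p^0 \| p) > 0$ unless $p^0 \in \mathcal{P}_D$.
\end{enumerate}

Because the score evaluates densities at points, we have to say which versions of them are meant. By \ref{a:smooth}, $\ell_p$ agrees almost everywhere with a continuous function (the proof of Lemma~\ref{lem:main} shows this), and from now on $\ell_p$ denotes that function. By \ref{a:var}, $\log p$ is finite $q$-almost surely for all $p, q \in \mathcal{P}_D$. Hence the sets $\{p>0\}$ with $p \in \mathcal{P}_D$ agree with a single set $A_D$ up to Lebesgue null sets. We use the versions
\begin{align}
  \label{eq:version}
  p = \mathbf{1}_{A_D} \exp(\ell_p), \qquad p \in \mathcal{P}_D .
\end{align}
For continuous positive densities we take $A_D = \mathbb{R}^d$, and \eqref{eq:version} changes nothing.

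The consistency statement for $a_n = 1/\log n$ in the next result is Theorem~1 of \citet{NB16}. The error bound and the wider range of penalties come out of the proof without further work.

\begin{theorem}
  \label{thm:main}
  Suppose that \ref{a:ident}--\ref{a:closed} hold, and set $\kappa = 1/(2(d+1-\beta))$. Let $a_n = 1/\log n$, or more generally let $a_n \to 0$ with $n^\kappa a_n \to \infty$. Then, for every $i \neq i_0$,
  \begin{align*}
    \mathbb{P} \left( S_n^{i_0} \le S_n^i \right) = O \left( \frac{1}{n^\kappa a_n} \right) \longrightarrow 0 \qquad \text{as } n \to \infty .
  \end{align*}
  In particular, $\mathbb{P}(\hat{D}_n = D_0) \to 1$.
\end{theorem}

More moments allow smaller penalties:

\begin{remark}
  \label{rem:rate}
  If in addition $\mathbb{E} \wt{X}^t < \infty$ for some $t > d - 2\beta$, then Theorem~\ref{thm:main} holds with $\kappa = 1/2$.\footnote{\citet[Remark~1]{NB16} give the penalty $c n^{-1/(2+d/s)}$ under a different extra hypothesis, namely sub-exponential tails of the log-densities. That variant is not part of their theorem, and we do not treat it.}
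\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Consistency of the penalized likelihood score follows from one series expansion and one first-moment bound. The proof also shows what each technical assumption contributes. Assumption~\ref{a:smooth} makes the series summable, \ref{a:moment} is needed for the true density alone, and \ref{a:closed} separates that density from the classes that miss it. Assumption~\ref{a:var} serves only to give each class a common support, so it can be dropped when all densities are positive. We have not tried to optimize the exponent $\kappa$.

\appendix
\section{Consistency Proof}
\label{sec:proof}

Let $P$ be the law of $X$, and write $Pf = \mathbb{E} f(X)$ and $P_n f = n^{-1} \sum_j f(X^j)$. The symbol $\lesssim$ hides a constant that depends only on $d$, $p^0$ and the constants in \ref{a:smooth} and \ref{a:moment}. We first control the sampling errors of all log-densities at once.

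\begin{lemma}
  \label{lem:main}
  Under \ref{a:smooth} and \ref{a:moment}, there are random variables $Z_n$ with $\mathbb{E} Z_n \lesssim n^{-\kappa}$ such that, for all $p \in \bigcup_i \mathcal{P}^i$, the function $\ell_p$ is $P$-integrable and
  \begin{align*}
    |(P_n - P) \ell_p| \le Z_n .
  \end{align*}
\end{lemma}

\begin{proof}
  Put $w = \wt{\cdot}^{-\beta}$, let $1/r + 1/r' = 1$, and take $\gamma$ from \ref{a:moment} for $D_0$. Since $s \ge d+1$, we have $\gamma - 1 > d/r'$, and H\"older's inequality gives
  \begin{align}
    \label{eq:moment}
    P \big( w \wt{\cdot} \big) \le \| p^0 \wt{\cdot}^{\gamma-\beta} \|_r \, \| \wt{\cdot}^{1-\gamma} \|_{r'} < \infty .
  \end{align}

  \emph{Expansion.} Fix a smooth function $\chi$ that has compact support in $(-\pi,\pi)^d$ and equals $1$ on $(-2,2)^d$. For $z, m \in \mathbb{Z}^d$, let
  \begin{align*}
    u = \chi(\cdot - z) \, \ell_p / w, \qquad c_{z,m}(p) = (2\pi)^{-d} \int u(x) e^{-\mathrm{i} m \cdot x} \, \mathrm{d}x .
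  \end{align*}
  The support of $u$ has volume at most $(2\pi)^d$. So H\"older's inequality, the product rule and \ref{a:smooth} give $\|\partial^\alpha u\|_1 \lesssim \|\partial^\alpha u\|_r \lesssim 1$ for $|\alpha| \le s$. Integration by parts yields $|m^\alpha c_{z,m}(p)| \le \|\partial^\alpha u\|_1$ for these $\alpha$, and therefore
  \begin{align*}
    |c_{z,m}(p)| \le B \wt{m}^{-s},
  \end{align*}
  with $B$ independent of $p$, $z$ and $m$. As $s>d$, this bound is summable over $m$. Hence the Fourier series of $u$ on $z + (-\pi,\pi)^d$ converges uniformly, and its sum is a continuous version of $u$.\footnote{This gives continuous versions of $\ell_p$ on the open cubes $z+(-2,2)^d$. They agree on overlaps, so they define the continuous version on $\mathbb{R}^d$ that was chosen in Section~\ref{sec:theory}.} On the cube $Q_z = z + [0,1)^d$ we have $\ell_p = wu$, and these cubes partition $\mathbb{R}^d$. Thus, at every point,
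  \begin{align*}
    \ell_p = \sum_{z,m} c_{z,m}(p) \, \phi_{z,m}, \qquad \text{where } \phi_{z,m}(x) = \mathbf{1}_{Q_z}(x) \, w(x) \, e^{\mathrm{i} m \cdot x} .
  \end{align*}
  The absolute values of the terms add up to at most a constant times $w$, and $Pw < \infty$ by \eqref{eq:moment}. So $\ell_p$ is $P$-integrable, and integrating term by term gives
  \begin{align*}
    |(P_n - P) \ell_p| \le B \sum_m \wt{m}^{-s} \sum_z |(P_n - P) \phi_{z,m}| =: Z_n .
  \end{align*}
  The right-hand side does not involve $p$.

  \emph{Expectation.} For a bounded measurable function $\phi$, the variance of a mean and the triangle inequality give, respectively,
  \begin{align}
    \label{eq:two}
    \mathbb{E} |(P_n - P) \phi| \le \sqrt{P|\phi|^2 / n} \qquad \text{and} \qquad \mathbb{E} |(P_n - P) \phi| \le 2 P|\phi| .
  \end{align}
  Let $R \ge 1$. The ball $\{\|x\| \le R\}$ meets $\lesssim R^d$ of the cubes $Q_z$, and $w \lesssim R^{-\beta}$ on those cubes. Apply the first bound to them and the second bound to all others. Since $\sum_m \wt{m}^{-s} < \infty$, we obtain
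  \begin{align*}
    \mathbb{E} Z_n \lesssim \frac{R^{d-\beta}}{\sqrt{n}} + P \big( w \, \mathbf{1}\{\|\cdot\| > R\} \big) \lesssim \frac{R^{d-\beta}}{\sqrt{n}} + \frac{1}{R},
  \end{align*}
  where the last step is \eqref{eq:moment}. For $R = n^\kappa$ both terms equal $n^{-\kappa}$.
\end{proof}

It remains to compare the scores.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Fix $i \neq i_0$. Inserting $p^0$ in \eqref{eq:score} and using Lemma~\ref{lem:main}, we have almost surely
  \begin{align*}
    S_n^{i_0} \ge P \log p^0 - Z_n - |D_0| \, a_n > -\infty .
  \end{align*}
  If an observation falls outside $A_{D_i}$, then $S_n^i = -\infty$. Hence $\mathbb{P}(S_n^{i_0} \le S_n^i) \le P(A_{D_i})^n$, and we may assume that $P(A_{D_i}) = 1$. On $A_{D_i}$ we have $\log p = \ell_p$ for all $p \in \mathcal{P}^i$, so the lemma also gives, almost surely,
  \begin{align*}
    S_n^i \le \sup_{p \in \mathcal{P}^i} P \log p + Z_n - |D_i| \, a_n .
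  \end{align*}
  Subtracting, we find that $S_n^{i_0} - S_n^i \ge \Delta_n - 2 Z_n$, where
  \begin{align*}
    \Delta_n = \inf_{p \in \mathcal{P}^i} \KL(p^0 \| p) + \big( |D_i| - |D_0| \big) \, a_n .
  \end{align*}
  We claim that $\Delta_n \ge a_n$ for all large $n$.

  Case i): $p^0 \in \mathcal{P}^i$. Among the subgraphs of $D_i$ with respect to which $p^0$ is Markov, choose one with the fewest edges and call it $D'$. It is causally minimal for $p^0$. In the ANM on $D_i$ that generates $p^0$, the law of $X_k$ given $X_{\pa_{D_i}(k)}$ is the law of $\epsilon_k$ shifted by $f_k$. By the Markov property for $D'$, this law almost surely depends on $X_{\pa_{D'}(k)}$ alone. Different shifts give different laws, so the same is true of $f_k$, and the model is an ANM on $D'$. Now \ref{a:ident} and \ref{a:min} force $D' = D_0$. As $D_i \neq D_0$, we get $|D_i| \ge |D_0| + 1$ and $\Delta_n \ge a_n$.

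  Case ii): $p^0 \notin \mathcal{P}^i$. Since $a_n \to 0$, the sequence $\Delta_n$ has a positive limit by \ref{a:closed}, and so it eventually exceeds $a_n$.

  For all large $n$, Markov's inequality and Lemma~\ref{lem:main} now give
  \[
    \mathbb{P} \left( S_n^{i_0} \le S_n^i \right) \le \mathbb{P} \left( 2 Z_n \ge a_n \right) \le \frac{2 \, \mathbb{E} Z_n}{a_n} \lesssim \frac{1}{n^\kappa a_n} .
  \]
  The statement about $\hat{D}_n$ follows because there are finitely many candidates.
\end{proof}

To obtain Remark~\ref{rem:rate}, apply the first bound in \eqref{eq:two} to every cube. With $\tau = t + 2\beta > d$, the Cauchy--Schwarz inequality gives
\begin{align*}
  \sqrt{n} \, \mathbb{E} Z_n \lesssim \sum_z \sqrt{P(w^2 \mathbf{1}_{Q_z})} \le \Big( \sum_z \wt{z}^{-\tau} \Big)^{1/2} \Big( \sum_z \wt{z}^{\tau} P(w^2 \mathbf{1}_{Q_z}) \Big)^{1/2} .
\end{align*}
The first sum on the right is finite, and the second is at most a constant times $\mathbb{E} \wt{X}^t$. Hence $\mathbb{E} Z_n = O(n^{-1/2})$, and the proof of the theorem goes through with $\kappa = 1/2$.

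\end{document}
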